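# A short proof of the convergence rate of the wavelet copula density estimator under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghanbari, Yarmohammadi, Hosseinioun and Shirazi stated a rate of convergence over Besov balls for a linear wavelet estimator of a bivariate copula density when one coordinate is independently right censored. We prove this rate, for the estimator without truncation, from one second-moment bound and the Dvoretzky–Kiefer–Wolfowitz inequality. The compactly supported scaling function need only be Lipschitz, and the density may be unbounded. A separate elementary argument removes their hypothesis on the estimated censoring distribution, leaving only a finite second moment for the weights. These results use the empirical margins of the original theorem. When the weights are bounded, they also hold with the Kaplan–Meier estimator of the censored margin.

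**Keywords:** Besov ball; Copula density; Kaplan–Meier weights; Ranks; Right censoring; Wavelets

## 1 Introduction

By Sklar's theorem [16], the dependence between two continuous random variables is described by a unique copula. Estimating its density is complicated by the unknown margins, which force one to work with ranks. For lifetimes and insurance losses there is often a second complication: one variable is censored, and the observations must be reweighted.

For complete data, Genest, Masiello and Tribouley [7] obtained the rate of the rank-based linear wavelet estimator over Besov balls. In [1], thresholding estimators and a linear estimator are treated for bounded densities, with a logarithmic factor in the rate. Uniform convergence is studied in [15]. For censored data, Gribkova and Lopez [10] introduced weighted copula estimators. Ghanbari et al. [8] combined these weights with the estimator of [7]. Their main result, [8, Theorem 2], bounds the mean integrated squared error (MISE) by a multiple of $n^{-s^*/(1+s^*)}$, where $s^*$ is the effective smoothness.

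The proof in [8] builds on that of [7, Proposition 1]. It expands the squared error due to the ranks into a double sum over observations, bounds the diagonal and off-diagonal terms, and then repeats the calculation for the error in the weights. It requires more than $1+1/s^*$ derivatives of the scaling function, and it uses an upper bound on the weights.

We avoid these expansions. If the ranks move each point by less than the width of a wavelet, then each coefficient changes by at most the displacement, times a Lipschitz constant, times the weighted mass near that wavelet. These masses form the weighted average of a bounded vector-valued function, and so do the coefficients with known margins. A single second-moment bound therefore controls both. No result of [7] or [8] is used.

Comparing pseudo-observations with true ones to first order is a familiar device; see [6, 15]. The treatment of the variance and the bias is also classical [11]. The simplification lies in applying the same vector bound to the local masses, and in asking only that the ranks cost no more than the variance.

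Section 2 fixes the model and the estimator, and Sect. 3 states the results. The rate is proved in Lemma 1 and Sects. A.1 and A.2 of the Appendix. Section A.3 is needed only to remove a hypothesis.

## 2 Preliminary notations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell^p$ norm, and $\|\cdot\|$ for the norm of $L_2(S)$, where $S=[0,1]^2$.

### 2.1 Copula function

Let $(T_1,T_2)$ have continuous margins $F_1,F_2$, and let $X=(F_1(T_1),F_2(T_2))$ have density $c$ on $S$. The censoring variable $C$ is independent of $T_1$ and has distribution function $G$. Put
$$
Y=\min(T_1,C),\qquad \delta=I(T_1\le C),\qquad W=\frac{\delta}{1-G(Y-)} .
$$
As in [8, Sect. 2.1], we assume throughout that
$$
E[W\psi(T_1,T_2)]=E[\psi(T_1,T_2)]\quad\text{for all bounded measurable }\psi. \tag{1}
$$
This holds, for example, if $C$ is independent of $(T_1,T_2)$ and $G(T_1-)<1$ almost surely.

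The data are $n$ independent copies $(Y_i,\delta_i,T_{2i})$. Let $r(y)=\#\{i:Y_i\ge y\}$, and let $d(y)$ be the number of observations censored at $y$. The Kaplan–Meier estimator of $G$ and the weights are given by
$$
1-\hat G(t)=\prod_{y\le t}\Bigl(1-\frac{d(y)}{r(y)}\Bigr),\qquad
W_{in}=\frac{\delta_i}{1-\hat G(Y_i-)},\qquad w_i=\frac{W_{in}}n .
$$
The $w_i$ are the jumps of the Kaplan–Meier estimator of $F_1$ [14]. Hence $w_i\ge0$ and $\sum_iw_i\le1$. For a vector-valued function $f$ on $S$, write
$$
\nu(f)=\sum_{i=1}^nw_if(X_i),\qquad \mu(f)=\int_S fc .
$$

Let $B_n$ be the supremum of $|\hat G(t-)-G(t-)|/(1-\hat G(t-))$ over all $t$ up to the largest uncensored observation. Then $|W_{in}-W_i|\le B_nW_i$. Suprema over an empty set are taken to be $0$.

**Assumption 1.** For a constant $A$: (i) $EW^2\le A$; (ii) $EB_n^2\le A/n$.

This is Assumption 1 of [8], with the condition $B_n=O(n^{-1/2})$ required only in mean square. Theorem 3 removes (ii), so the meaning given to that condition will not matter.

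**Assumption 2.** The estimator $F_{2n}$ is the empirical distribution function of the $T_{2i}$, and one of the following holds.

(a) $F_{1n}$ is the empirical distribution function of the $T_{1i}$.

(b) $F_{1n}$ is the Kaplan–Meier estimator of $F_1$, and for some $\gamma>0$ we have $1-G(t)\ge\gamma$ whenever $F_1(t)<1$.

Case (a) is the definition in [8]. It involves the censored lifetimes, so we include (b), which can be computed from the data. Set
$$
\tilde X_i=(F_{1n}(Y_i),F_{2n}(T_{2i})),\qquad \Delta=\max_{i:\,\delta_i=1}|\tilde X_i-X_i|_\infty .
$$
An empirical distribution function satisfies $P(\sup|F_n-F|>x)\le2e^{-2nx^2}$ for all $x>0$. This is the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of [12]. For case (b) only, we also use its Kaplan–Meier version [2]: for an absolute constant $D$ and all $\lambda>0$,
$$
P\bigl(\sqrt n\,\sup|(1-G)(F_{1n}-F_1)|>\lambda\bigr)\le 2.5\,e^{-2\lambda^2+D\lambda}\le 2.5\,e^{D^2/4}e^{-\lambda^2}.
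$$
Thus, with $\kappa=2$ in case (a), $\kappa=\gamma^2$ in case (b), and an absolute constant $K_0$,
$$
P(\Delta>x)\le K_0e^{-\kappa nx^2},\qquad\text{and hence}\qquad E\Delta^2\le \frac{K_0}{\kappa n}. \tag{2}
$$

### 2.2 Wavelets

Fix a compactly supported orthonormal wavelet basis whose scaling function $\phi$ is Lipschitz. The smoothness required in [8] implies this, since it gives at least two derivatives. At level $j$, put $h=2^{-j}$ and
$$
\phi_{jk}(u,v)=2^j\phi(2^ju-k_1)\,\phi(2^jv-k_2).
$$
We keep the finitely many $k$ for which the support meets $S$, and we extend $c$ by zero outside $S$.

Let $Q_k$ be the set of points of $S$ within $\ell^\infty$ distance $h$ of the support of $\phi_{jk}$. There is a constant $L$, independent of $j$, such that for $x,y\in S$
$$
|\phi_{jk}(x)|\le \frac Lh,\qquad |\phi_{jk}(x)-\phi_{jk}(y)|\le \frac{L}{h^{2}}|x-y|_\infty,\qquad
\operatorname{area}(Q_k)\le Lh^2,\qquad \sum_kI_{Q_k}\le L. \tag{3}
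$$
We use only (3), orthonormality, and the fact that $O(4^l)$ wavelets of level $l$ meet $S$. The results therefore hold equally for tensor products of Lipschitz boundary-corrected wavelets on $[0,1]$ [4]. These avoid the jump that extension by zero creates.

Write $\Phi=(\phi_{jk})_k$. By (3), $|\Phi|\le L^{3/2}/h$. The coefficient vectors
$$
\alpha=\mu(\Phi),\qquad \hat\alpha=\nu(\Phi),\qquad \tilde\alpha=\sum_{i=1}^n w_i\Phi(\tilde X_i)
$$
define, respectively, the projection $c_j$, the estimator $\hat c_j$ with known margins, and the rank-based estimator
$$
\tilde c_j=\sum_k\tilde\alpha_k\phi_{jk}. \tag{4}
$$
This is estimator (5) of [8], without the truncation discussed in Remark 1. We write $\operatorname{MISE}(f,g)=E\|f-g\|^2$.

Fix a coarsest level $l_0$, and consider only levels $j\ge l_0$. Let $\alpha^0$ be the vector of scaling coefficients of $c$ at level $l_0$, and let $\beta_l$ be the vector of its wavelet coefficients at level $l$. The Besov ball $B^s_{p,q}(M)$ consists of the copula densities with
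$$
|\alpha^0|_p+\Bigl|\bigl(2^{l(s+1-2/p)}|\beta_l|_p\bigr)_{l\ge l_0}\Bigr|_q\le M .
$$
Put $s^*=s+1-2/p$ if $p\le2$, and $s^*=s$ otherwise.

Below, $K$ denotes a constant that may change from line to line. It depends only on the basis, on $A,\gamma,s,p$, and on the constants implicit in $\simeq$.

## 3 Main results

We begin with the second-moment bound. It does not depend on the dimension $d$.

**Lemma 1.** *Under Assumption 1, every measurable $f:S\to\mathbb R^d$ with $|f|\le1$ satisfies*
$$
E|\nu(f)-\mu(f)|^2\le \frac{17A}{n}. \tag{5}
$$

*Proof.* Let $\bar W=n^{-1}\sum_iW_i$, and write
$$
\nu(f)-\mu(f)=\frac1n\sum_i\bigl(W_if(X_i)-\mu(f)\bigr)+\frac1n\sum_i(W_{in}-W_i)f(X_i).
$$
By (1), the first term is an average of independent centred vectors, so its mean square is at most $A/n$. Likewise, $E(\bar W-1)^2\le A/n$. The norm of the second term is at most
$$
\min(B_n\bar W,\,1+\bar W)\le 2B_n+|\bar W-1|,
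$$
as one sees by separating the cases $B_n\le1$ and $B_n>1$. Minkowski's inequality now gives the bound $16A/n$. □

The next result controls the effect of the ranks.

**Theorem 1.** *Under Assumptions 1 and 2, if $c\in L_2(S)$, then for all $n$ and $j$,*
$$
\operatorname{MISE}(\tilde c_j,\hat c_j)\le K4^j\Bigl(\frac{\|c\|^2}{n}+e^{-\kappa n4^{-j}}\Bigr).
$$

Unlike [8, Theorem 1], this does not assert that the ranks are negligible compared with the variance. That stronger statement is not needed for the main theorem, which follows.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the basis is as in Sect. 2.2. Let $1\le p,q\le\infty$, $s>\max(0,2/p-1)$ and $2^j\simeq n^{1/(2+2s^*)}$. Then, for every $M>0$,*
$$
\sup_{c\in B^s_{p,q}(M)}\operatorname{MISE}(\tilde c_j,c)\le K(1+M^2)\,n^{-s^*/(1+s^*)} .
$$

The bound is uniform over all margins and censoring laws that satisfy the assumptions with the same constants. It includes complete data, where $W=1$ and $B_n=0$.

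Finally, no hypothesis on $\hat G$ is necessary.

**Theorem 3.** *In the model of Sect. 2.1, inequality (5) holds under Assumption 1(i) alone. Consequently, Theorems 1 and 2 remain true without Assumption 1(ii).*

The three theorems are proved in the Appendix.

*Remark 1.* Theorem 2 is [8, Theorem 2], with two necessary clarifications.

First, the constant must in general depend on $M$. For fixed $n$ we have $\|\tilde c_j\|\le L^{3/2}2^j$, whereas copula densities can have arbitrarily large $L_2$ norm.

Second, the coefficients in [8] carry an indicator that discards observations above a fixed threshold. This amounts to keeping only the $X_i$ in a rectangle $R\subset S$. Applying our proofs with $I_Rf$ in place of $f$ gives the same bound for the MISE between the truncated estimator and the projection of $I_Rc$. That estimator therefore converges to $I_Rc$. It can estimate $c$ only if the indicator equals $1$ almost surely, in which case it coincides with (4).

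*Remark 2.* The boundedness condition in Assumption 2(b) is already used in the proof in [8]. For continuous $G$, it also follows from the hypothesis on $B_n$ made there. Indeed, if $F_1(t)<1$, then $\sqrt n(\hat G(t)-G(t))/(1-G(t))$ is asymptotically normal [3], with variance
$$
\int_{-\infty}^t\frac{dG}{(1-G)^2(1-F_1)}\ \ge\ \frac1{1-G(t)}-1 .
$$
If $\sqrt nB_n$ is bounded in probability, these variances are bounded in $t$.

The same formula shows that Theorem 3 adds natural examples. If $T_1$ is uniform on $(0,1)$ and $C$ is uniform on $(0,2)$, the variances are unbounded. Assumption 1(ii) then fails, although $W\le2$.

## 4 Conclusions

The rate of [8] follows from two properties of the data: the second-moment bound (5) for weighted averages, and the tail bound (2) for the estimated margins. With empirical margins, a finite second moment of the weights suffices. With a Kaplan–Meier margin, we have assumed bounded weights, and we have not determined whether a second moment would suffice there too.

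## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $\chi=(I_{Q_k})_k$ and $Z=|\nu(\chi)-\mu(\chi)|$. Since $|\chi|^2\le L$, inequality (5) gives $EZ^2\le K/n$. By the Cauchy–Schwarz inequality and (3),
$$
|\mu(\chi)|^2=\sum_k\Bigl(\int_{Q_k}c\Bigr)^2\le Lh^2\sum_k\int_{Q_k}c^2\le L^2h^2\|c\|^2 .
$$

Suppose that $\Delta\le h$. If $\delta_i=1$ and $X_i\notin Q_k$, then $\phi_{jk}$ vanishes at both $X_i$ and $\tilde X_i$. The Lipschitz bound in (3) therefore gives
$$
|\tilde\alpha_k-\hat\alpha_k|\le L\Delta h^{-2}\,\nu(I_{Q_k}).
$$
Taking Euclidean norms over $k$, and using $\Delta\le h$ for the term containing $Z$, we obtain
$$
|\tilde\alpha-\hat\alpha|\le L\Delta h^{-2}\bigl(Lh\|c\|+Z\bigr)\le Lh^{-1}\bigl(L\Delta\|c\|+Z\bigr).
$$

If $\Delta>h$, we use $|\tilde\alpha-\hat\alpha|\le2L^{3/2}h^{-1}$, which holds because $\sum_iw_i\le1$. In both cases, by orthonormality,
$$
\|\tilde c_j-\hat c_j\|\le|\tilde\alpha-\hat\alpha|\le Kh^{-1}\bigl(\Delta\|c\|+Z+I(\Delta>h)\bigr).
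$$
Square and take expectations. The result follows from (2), $EZ^2\le K/n$ and $\|c\|\ge\int_Sc=1$. □

### A.2 Proof of Theorem 2

Let $c\in B^s_{p,q}(M)$. If $p\le2$, then $|\beta_l|\le|\beta_l|_p$. If $p>2$, then Hölder's inequality gives $|\beta_l|\le K4^{l(1/2-1/p)}|\beta_l|_p$, since $\beta_l$ has $O(4^l)$ entries. In both cases $|\beta_l|\le KM2^{-ls^*}$, and similarly $|\alpha^0|\le KM$. As $s^*>0$, summing over levels yields
$$
\|c\|^2\le KM^2,\qquad \|c_j-c\|^2\le KM^24^{-js^*}.
$$
Applying (5) to $f=hL^{-3/2}\Phi$ gives
$$
\operatorname{MISE}(\hat c_j,c_j)\le E|\hat\alpha-\alpha|^2\le K4^j/n .
$$
Since $n4^{-j}\simeq n^{s^*/(1+s^*)}$, we have $e^{-\kappa n4^{-j}}\le K/n$. Theorem 1 and the triangle inequality now give
$$
\operatorname{MISE}(\tilde c_j,c)\le K(1+M^2)\Bigl(\frac{4^j}n+4^{-js^*}\Bigr).
$$
Both terms in the last bracket are of order $n^{-s^*/(1+s^*)}$. □

### A.3 Proof of Theorem 3

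Sections A.1 and A.2 use Assumption 1 only through (5), so it suffices to prove (5).

We follow Efron's redistribution of mass to the right [5], conditionally on the complete data. The use of a censoring martingale is in the spirit of Robins and Rotnitzky [13]. For related finite-sample bounds, see [17], and also [9], where the probability of remaining at risk is bounded away from zero.

*Step 1: Reduction.* Put $g(t)=1-G(t-)$. By (1), $g(T_1)>0$ almost surely and $E[\delta\psi(T_1,T_2)]=E[g(T_1)\psi(T_1,T_2)]$. The law of $Y$ on $\{\delta=0\}$ is determined by $F_1$ and $G$. Hence $(Y,\delta,\delta T_2)$ has the same law as it would if $C$ were independent of $(T_1,T_2)$. Since $\nu(f)$ depends only on these triples, we may assume this independence. Note that $EW^2=E[1/g(T_1)]$.

Condition on all the pairs $(T_{1i},T_{2i})$, and denote conditional expectation by $E_*$. Relabel the sample so that the values $t_i=T_{1i}$ increase. Almost surely they are distinct and are not atoms of $G$. Put $t_0=-\infty$, $g_0=1$, $g_k=g(t_k)$ and $f_i=f(X_i)$. Define subsets of $\{1,\dots,n\}$ and their sizes by
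$$
J_k=\{i\ge k:C_i\ge t_k\},\qquad H_k=J_{k-1}\setminus\{k-1\},\qquad r_k=\#J_k,\qquad m_k=\#H_k .
$$
Let $\mathcal F_k=\sigma(J_0,\dots,J_k)$. Given $\mathcal F_{k-1}$, the set $J_k$ is obtained by keeping each member of $H_k$ independently with probability $\pi_k=g_k/g_{k-1}$. Thus $r_k$ is binomial, and given also $r_k$, the set $J_k$ is a uniformly chosen subset of $H_k$ of that size. Summing the binomial probabilities gives
$$
E_*\Bigl[\frac{m_k+1}{r_k+1}\Bigm|\mathcal F_{k-1}\Bigr]=\frac{1-(1-\pi_k)^{m_k+1}}{\pi_k}\le\frac1{\pi_k}. \tag{6}
$$

Let $a_0=1/n$. Let $a_k=a_{k-1}m_k/r_k$ if $r_k>0$, and $a_k=0$ otherwise. When $m_k>0$, the factors of $1-\hat G$ between $t_{k-1}$ and $t_k$ telescope to $r_k/m_k$. Therefore $w_k=a_kI(k\in J_k)$.

*Step 2: The increments.* Put
$$
N_k=\sum_{i<k}w_if_i+a_k\sum_{i\in J_k}f_i .
$$
Then $N_0=n^{-1}\sum_if_i$ and $N_n=\nu(f)$, and the increments are
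$$
D_k=N_k-N_{k-1}=a_k\sum_{i\in J_k}f_i-a_{k-1}\sum_{i\in H_k}f_i .
$$

Condition on $\mathcal F_{k-1}$ and $r_k$. If $r_k\ge1$, then $D_k$ is $a_{k-1}m_k$ times the error of a sample mean drawn without replacement. It is therefore centred. It vanishes if $m_k=1$, and otherwise its mean square is at most $a_{k-1}^2m_k^2(m_k-r_k)/(r_k(m_k-1))$. If $r_k=0$, then $|D_k|\le a_{k-1}m_k$. In all cases,
$$
E_*\bigl[|D_k|^2\mid\mathcal F_{k-1},r_k\bigr]\le4a_{k-1}^2m_k\,\frac{m_k-r_k}{r_k+1}.
$$
The vectors $D_kI(r_k\ge1)$ are martingale differences. At most one of the vectors $D_kI(r_k=0)$ is nonzero, because all later sets are then empty. Hence, by (6),
$$
E_*|N_n-N_0|^2\le2\sum_{k=1}^nE_*|D_k|^2\le8\sum_{k=1}^n\Bigl(\frac1{\pi_k}-1\Bigr)E_*[a_{k-1}^2m_k]. \tag{7}
$$

*Step 3: The size of the weights.* Fix $i$, and for $0\le k\le i$ set
$$
P_k=a_k^2\,\frac{r_k}{r_k+1}\,I(i\in J_k).
$$
Given $\mathcal F_{k-1}$ and $r_k$, a member of $H_k$ lies in $J_k$ with probability $r_k/m_k$. Using (6), $H_k\subset J_{k-1}$ and $m_k\le r_{k-1}$, we get
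$$
E_*[P_k\mid\mathcal F_{k-1}]\le a_{k-1}^2I(i\in H_k)\,E_*\Bigl[\frac{m_k}{r_k+1}\Bigm|\mathcal F_{k-1}\Bigr]\le\frac{P_{k-1}}{\pi_k}.
$$
Thus $E_*P_k\le1/(n^2g_k)$. Since $a_k^2I(i\in J_k)\le2P_k$, it follows that
$$
E_*[a_{k-1}^2m_k]=\sum_{i\ge k}E_*\bigl[a_{k-1}^2I(i\in J_{k-1})\bigr]\le\frac{2(n-k+1)}{n^2g_{k-1}} .
$$
Substituting in (7) and summing by parts gives
$$
E_*|N_n-N_0|^2\le\frac{16}{n^2}\sum_{k=1}^n(n-k+1)\Bigl(\frac1{g_k}-\frac1{g_{k-1}}\Bigr)=\frac{16}{n^2}\sum_{k=1}^n\Bigl(\frac1{g_k}-1\Bigr).
$$
The expectation of the right side is at most $16(A-1)/n$. Also, $E|N_0-\mu(f)|^2\le1/n$. By the Minkowski and Cauchy–Schwarz inequalities,
$$
E|\nu(f)-\mu(f)|^2\le\frac{(4\sqrt{A-1}+1)^2}{n}\le\frac{17A}n. \qquad\square
$$

## References

1. Autin, F., Le Pennec, E., Tribouley, K.: Thresholding methods to estimate copula density. J. Multivar. Anal. **101**, 200–222 (2010)
2. Bitouzé, D., Laurent, B., Massart, P.: A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Ann. Inst. Henri Poincaré Probab. Stat. **35**, 735–763 (1999)
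3. Breslow, N., Crowley, J.: A large sample study of the life table and product limit estimates under random censorship. Ann. Stat. **2**, 437–453 (1974)
4. Cohen, A., Daubechies, I., Vial, P.: Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. **1**, 54–81 (1993)
5. Efron, B.: The two sample problem with censored data. In: Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol. 4, pp. 831–853 (1967)
6. Faugeras, O.P.: A quantile-copula approach to conditional density estimation. J. Multivar. Anal. **100**, 2083–2099 (2009)
7. Genest, C., Masiello, E., Tribouley, K.: Estimating copula densities through wavelets. Insur. Math. Econ. **44**, 170–181 (2009)
8. Ghanbari, B., Yarmohammadi, M., Hosseinioun, N., Shirazi, E.: Wavelet estimation of copula function based on censored data. J. Inequal. Appl. **2019**, 188 (2019)
9. Goldberg, Y.: Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991 (2019)
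10. Gribkova, S., Lopez, O.: Non-parametric copula estimation under bivariate censoring. Scand. J. Stat. **42**, 925–946 (2015)
11. Kerkyacharian, G., Picard, D.: Density estimation in Besov spaces. Stat. Probab. Lett. **13**, 15–24 (1992)
12. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269–1283 (1990)
13. Robins, J.M., Rotnitzky, A.: Recovery of information and adjustment for dependent censoring using surrogate markers. In: AIDS Epidemiology: Methodological Issues, pp. 297–331. Birkhäuser, Boston (1992)
14. Satten, G.A., Datta, S.: The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. Am. Stat. **55**, 207–210 (2001)
15. Seck, C.T., Mamane, S.: Strong uniform convergence rates of the linear wavelet estimator of a multivariate copula density. arXiv:2303.05627 (2023)
16. Sklar, A.: Fonctions de répartition à $n$ dimensions et leurs marges. Publ. Inst. Stat. Univ. Paris **8**, 229–231 (1959)
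17. Yang, S.: Some inequalities about the Kaplan–Meier estimator. Ann. Stat. **20**, 535–544 (1992)
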